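# THE PRICE OF ESTIMATING A SPARSE REGRESSION DIRECTION FROM SAMPLE SECOND MOMENTS UNDER HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

Generalized eigenvalue methods for sparse regression use the data only through the sample second moments. We measure the cost of this reduction when the covariates are independent and symmetric, the errors may be heteroskedastic, and both have $q$ bounded moments. For every $q>4$, we prove a lower bound that applies to all functions of the sample second moments. With $n$ observations, sparsity $s$ and $p\ge n^{q/2}$ covariates, the worst-case error in the direction is at least of order $\max\{(s/n)^{1/2},\,s^{-1/8}(s/n)^{1/2-1/q}\}$, whereas the individual observations allow the rate $(s\log p/n)^{1/2}$. For $q>12$ and $p$ polynomial in $n$, a new estimator attains the lower bound within a factor $\log n$. It rejects sets of covariates whose sample correlations are too small. If the errors and their products with the covariates have only bounded second moments, and $p\ge n^{q/2-1}$, no function of the sample second moments is uniformly consistent, even for $s=2$.

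## 1. INTRODUCTION

We study the linear model

$$Y=X\beta+U,\tag{1}$$

where $Y\in\mathbb R^n$, $X\in\mathbb R^{n\times p}$, the rows $(X_i,U_i)$ are independent and identically distributed (i.i.d.), and $\mathbb E(X_1U_1)=0$. The vector $\beta$ has at most $s$ nonzero entries, and $2\le s\le n<p$ throughout. The target is the *direction* $\phi^\star:=\beta/\|\beta\|_2$.

Sauvenier and Van Bellegem (2026) identify this direction through a generalized eigenvalue problem (GEP). Its empirical version is their *directional best subset selection*,

$$\operatorname{argmax}_{\|\phi\|_0\le k}\ \frac{\phi^\top\hat\Sigma_{XY}\hat\Sigma_{XY}^\top\phi}{\phi^\top\hat\Sigma\phi},\qquad \hat\Sigma:=\frac{X^\top X}{n},\quad\hat\Sigma_{XY}:=\frac{X^\top Y}{n}.\tag{2}$$

They approximate (2) by Loaded-RIFLE, a modification of the algorithm of Tan et al. (2018). For sub-Gaussian data, they state the rate $(s\log(p/s)/n)^{1/2}$, which is minimax (Raskutti, Wainwright, and Yu, 2011). Their identification result needs only second moments, and they propose that other GEP solvers be brought to bear on regression. This raises a question: can some solver keep the sub-Gaussian rate when the data have only finitely many moments?

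Every solver of (2) is a function of the sample second moments. We therefore study the minimax problem over all such functions, with no restriction on computation. In our model, the covariates are independent and symmetric, the covariates and the error have bounded moments of order $q$, and $\|\beta\|_2$ is of order one. The relevant rate is

$$r_n:=\Big(\frac sn\max\{1,\alpha_nh^2\}\Big)^{1/2},\qquad h:=\Big(\frac ns\Big)^{1/q},\qquad\alpha_n:=\min\Big\{s^{-1/4},\ \frac1n\Big(\frac{np}{s}\Big)^{2/q}\Big\}.\tag{3}$$

Our first contribution is a lower bound of order $r_n$ for every $q>4$ (Theorem 1). The rate $r_n$ exceeds $(s/n)^{1/2}$ exactly when

$$s<n^{8/(q+8)}\qquad\text{and}\qquad p>s^2n^{q/2-2}.\tag{4}$$

The individual observations allow the rate $(s\log p/n)^{1/2}$ on the same model. Hence no finite number of moments can replace sub-Gaussianity, whichever solver is used. With square-integrable errors and sufficiently large polynomial $p$, even uniform consistency is lost (Theorem 2). The laws used in both proofs satisfy $\mathbb E(U_1\mid X_1)=0$. They are heteroskedastic, as model (1) permits.

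Our second contribution is an estimator with error $O_p(r_n\log n)$ when $q>12$ and $p$ is polynomial in $n$ (Theorem 3). In that range, the term $s^{-1/4}$ in (3) is therefore intrinsic. It arises because covariates with outliers in different rows are more nearly orthogonal than their sample variances predict. Problem (2) does not exploit this, and it can be polynomially suboptimal even among functions of the second moments (Proposition 2).

It is well known that particular estimators based on sample averages deteriorate under heavy tails. See Catoni (2012) for the mean, Ke et al. (2019) for the covariance matrix, and Han and Wellner (2019) for least squares, including errors that depend on the covariates. Lecué and Mendelson (2017) use designs with rare large entries to defeat basis pursuit, and our construction borrows that device. The rate $(s/n)^{1/2-1/q}$ corresponds to the one found by Comminges et al. (2021) in the sparse sequence model with heavy-tailed noise. The usual remedies return to the individual observations, through penalty loadings (Belloni et al., 2012) or robust means and gradients (Lugosi and Mendelson, 2019; Liu, Li, and Caramanis, 2019; Zhou et al., 2026). These works do not decide whether returning to the observations is necessary.

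The closest lower bound that we know is due to Li, Cai, and Li (2022). It covers all estimators based on $X^\top Y$ and a covariance matrix computed from a *different* sample. Their loss comes from the absence of the in-sample matrix $\hat\Sigma$. Here that matrix is available in full.

Section 2 defines the model and the class of estimators. Section 3 states the lower bounds and then presents the new estimator. Section 4 concludes. The proofs of the results of Section 3 are in the Appendix, which is followed by a Notational Glossary.

## 2. SECOND-MOMENT ESTIMATORS OF THE DIRECTION OF $\beta$

Write $X_{ij}$ for the entries of $X$ and $x_j$ for its columns. For vectors or matrices with $n$ rows, $\operatorname{Gram}(\cdot)$ denotes the matrix of inner products of all their columns. A direction is defined up to sign, so we use the loss

$$L(v):=\min\{\|v-\phi^\star\|_2,\|v+\phi^\star\|_2\}.$$

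**DEFINITION 1.** *A second-moment estimator is a measurable function of $\operatorname{Gram}(X,Y)$, that is, of $(X^\top X,X^\top Y,Y^\top Y)$, with values in $\mathbb R^p$.*

For given tuning parameters, the Lasso, the square-root Lasso, best subset selection and iterative hard thresholding are of this type. So is Loaded-RIFLE started from any of them.

**DEFINITION 2.** *Fix $q>4$ and $K\ge2\sqrt q$. Let $\mathcal P_q$ be the set of laws in model (1) such that:*

1. *$X_{11},\dots,X_{1p}$ are independent and symmetric, with $\mathbb EX_{1j}^2\ge1$ and $\mathbb E|X_{1j}|^q\le K^q$;*
2. *$\|\beta\|_0\le s$ and $1\le\|\beta\|_2\le2$;*
3. *$\mathbb E|U_1|^q\le K^q$.*

*Let $\mathcal Q_q\supset\mathcal P_q$ be the set obtained by replacing Condition 3 with $\mathbb EU_1^2\le K^2$ and $\max_j\mathbb E(X_{1j}^2U_1^2)\le K^4$.*

The covariance matrix $\Sigma_X$ is diagonal and well conditioned on these classes, so identification is not at issue. The following benchmark is standard.

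**PROPOSITION 1.** *If $\log p=o(n)$, there is an estimator based on $(X,Y)$ whose loss is $O_p((s\log p/n)^{1/2})$, uniformly over $\mathcal Q_q$.*

**Proof.** We have $\beta_j=\mathbb E(X_{1j}Y_1)/\mathbb EX_{1j}^2$, and both $X_{1j}Y_1$ and $X_{1j}^2$ have bounded variance. Median-of-means estimates these $2p$ expectations within $C(\log p/n)^{1/2}$, simultaneously, with probability at least $1-1/p$ (Lugosi and Mendelson, 2019). The ratios estimate $\beta$ at the same rate in the maximum norm. Keep the $s$ ratios that are largest in absolute value and normalize. □

## 3. ESTIMATION UNDER FINITELY MANY MOMENTS

### 3.1. Minimax Lower Bounds

We state the lower bound for a list of estimators, from which an oracle may choose the best. The case $M=1$ is the usual minimax bound.

**THEOREM 1.** *Let $q>4$. There are $c>0$ and $n_0$, depending only on $q$, with the following property. If $n\ge n_0$ and $\hat\phi_1,\dots,\hat\phi_M$ are second-moment estimators with $\log M\le cs$, then*

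$$\sup_{P\in\mathcal P_q}\ \mathbb P\Big(\min_{l\le M}L(\hat\phi_l)\ge c\,r_n\Big)\ge c.$$

*The supremum may be restricted to laws with $\mathbb E(U_1\mid X_1)=0$ and $I\preceq\Sigma_X\preceq2I$.*

The bound carries over to every larger model, including models with dependent or asymmetric covariates.

The proof compares two kinds of covariates. A relevant covariate is Gaussian with variance $1+\alpha$. An irrelevant covariate has standard Gaussian entries plus one outlier of size about $(\alpha n)^{1/2}$, located in a row where the error is also large. Inner products are invariant under rotations of $\mathbb R^n$, so they do not show that the extra variance sits in a single row. The difficulty is that about $s$ such outliers are present at once, and almost all pairs of them are exactly orthogonal. We show that, when $\alpha\le cs^{-1/4}$, this constraint does not reveal the type of a given covariate.

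**Example 1** [Cross-validated Loaded-RIFLE]. Start Loaded-RIFLE from the Lasso. Select the penalty and the sparsity levels by cross-validation over a fixed grid of polynomial size in $n$, and refit on the whole sample. The selection uses the individual observations, but every candidate is a second-moment estimator. Theorem 1 therefore applies when $s/\log n\to\infty$. If $p=\lceil n^{q/2}\rceil$ and $s=\lceil n^a\rceil$ with $0<a<8/(q+8)$, the worst-case error exceeds the rate of Proposition 1 by a power of $n$.

The same construction gives a stronger conclusion for square-integrable errors.

**THEOREM 2.** *Let $q>4$. There are $c>0$ and $n_0$, depending only on $q$, such that for $n\ge n_0$, $p\ge n^{q/2-1}$ and $s\ge2$, every second-moment estimator satisfies*

$$\sup_{P\in\mathcal Q_q}\mathbb P\big(L(\hat\phi)\ge c\big)\ge c.$$

For $s=2$ and polynomial $p$, the population second moments thus identify the direction, and the observations estimate it at rate $(\log n/n)^{1/2}$. Yet the sample second moments admit no uniformly consistent estimator.

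### 3.2. An Estimator Attaining the Bound

The following calculation motivates the estimator. Two independent Gaussian columns with variance $1+a$ satisfy $\mathbb E(n\hat\Sigma_{jk}^2)=(1+a)^2$. Now take two standard Gaussian columns and add $(an)^{1/2}$ to one entry of each, in different rows. Their sample variances are again close to $1+a$, but $\mathbb E(n\hat\Sigma_{jk}^2)=1+2a$. The statistic

$$H_{jk}:=n\hat\Sigma_{jk}^2-\hat\Sigma_{jj}\hat\Sigma_{kk}$$

has mean zero in the first case and mean $-a^2$ in the second. Summed over $s$ partners, the deficit $sa^2$ exceeds fluctuations of order $s^{1/2}$ when $a\gg s^{-1/4}$.

Sums of squared correlations are classical statistics for testing independence (Schott, 2005), where large values lead to rejection. We reject for small values, and we scan over subsets, as in the search for a hidden community (Hajek, Wu, and Xu, 2017). Below, $\ell:=\log n$, and sums over $j\ne k$ run over ordered pairs.

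**ALGORITHM 1.** Subset selection with an orthogonality test.

**Input:** *$\hat\Sigma$, $\hat\Sigma_{XY}$, the sample size $n$ and the sparsity bound $s$.*

START

1. *Call $S\subset\{1,\dots,p\}$ admissible if $|S|\le s$ and:*

   (a) *for every $j\in S$, we have $1/2\le\hat\Sigma_{jj}\le\ell$, and $|\hat\Sigma_{jk}|\le n^{-1/4}\hat\Sigma_{kk}^{1/2}$ for all $k\in\{1,\dots,p\}\setminus\{j\}$;*

   (b) *$n\hat\Sigma_{jk}^2\le\ell^2$ for all distinct $j,k\in S$;*

   (c) *$\sum_{j\ne k\in T}H_{jk}\ge-\ell^4|T|^{3/2}$ for every $T\subset S$ with $|T|\le\sqrt n$.*

2. *Compute $\tilde\beta_j=(\hat\Sigma_{XY})_j/\hat\Sigma_{jj}$ for every $j$, with $0/0=0$.*
3. *Choose an admissible set $\hat S$ that maximizes $\sum_{j\in S}\tilde\beta_j^2$.*
4. *Set $\hat\beta_j=\tilde\beta_j$ for $j\in\hat S$, and $\hat\beta_j=0$ otherwise.*

END

**Output:** *$\hat\phi=\hat\beta/\|\hat\beta\|_2$, or $\hat\phi=0$ if $\hat\beta=0$.*

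The empty set is admissible, so the output is always defined. The algorithm uses neither $q$ nor $K$. Like (2), it involves a combinatorial search.

**THEOREM 3.** *Let $q>12$ and $p\le n^D$ for a fixed $D$. The output of Algorithm 1 satisfies*

$$\|\hat\phi-\phi^\star\|_2=O_p(r_n\log n)$$

*uniformly over $\mathcal P_q$.*

Under these conditions, Theorems 1 and 3 determine the minimax rate of second-moment estimators within a factor $\log n$, at every sparsity level. We finally compare this rate with that of problem (2).

**PROPOSITION 2.** *Let $q>4$, $n^{q/2}\le p\le n^D$, $s\to\infty$ and $s\le n^{1-\epsilon}$, with $D$ and $\epsilon>0$ fixed. There are $c>0$ and laws in $\mathcal P_q$ under which, with probability tending to one, every unit-norm solution $\phi$ of (2) with $k=s$ satisfies $L(\phi)\ge c(s/n)^{1/2-1/q}$.*

**TABLE 1.** Worst-case error over $\mathcal P_q$, up to logarithmic factors

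| Estimator | Error |
|---|---|
| Best function of the observations | $(s/n)^{1/2}$ |
| Best function of the sample second moments | $s^{-1/8}(s/n)^{1/2-1/q}$ |
| Directional best subset selection with $k=s$ | at least $(s/n)^{1/2-1/q}$ |

*Note:* The table assumes $q>12$, $n^{q/2}\le p\le n^D$, $s\to\infty$ and $s\le n^{8/(q+8)}$. The lower bound in the first row is the classical Gaussian one.

## 4. CONCLUSION

Under finitely many moments and heteroskedasticity, passing from the observations to the empirical GEP can lose a power of the sample size, and no solver can recover it. For independent symmetric covariates, $q>12$ and polynomial dimension, (3) gives the size of this loss within a logarithmic factor. The second moments nevertheless retain some information about outliers, which Algorithm 1 uses and directional best subset selection does not.

Several questions remain open. We have not proved that the lower bound is attained for $4<q\le12$, for dependent or asymmetric covariates, or in polynomial time. Our lower bounds also do not settle the case of errors that are independent of the covariates.

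## A. APPENDIX

Throughout, $n$ is large. The constants $c,C>0$ may change from line to line. They are absolute in Sections A.1 and A.2, depend only on $q$ in Section A.3, and may also depend on $K,D,\epsilon$ afterwards. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the canonical basis vectors, $\Pi_E$ for the orthogonal projector onto $E$, and TV for total variation distance. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the laws considered.

We use four standard facts.

**(F1)** For an $a\times b$ standard Gaussian matrix, with probability at least $1-2\exp(-t^2/2)$, the largest singular value is at most $\sqrt a+\sqrt b+t$ and, if $a\ge b$, the smallest is at least $\sqrt a-\sqrt b-t$ (Vershynin, 2012).

**(F2)** For $\nu\ge2$, the $\chi^2_\nu$ density is unimodal and bounded by $C/\sqrt\nu$. Hence $\mathrm{TV}(\chi^2_\nu+t,\chi^2_\nu)\le C|t|/\sqrt\nu$. Adding an independent $\chi^2_k$ variable gives $\mathrm{TV}(\chi^2_{\nu+k},\chi^2_\nu)\le Ck/\sqrt\nu$.

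**(F3)** Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with bounded second moment, and fix $D'$. For $C$ large enough, with probability at least $1-n^{-D'}$,

$$\Big|\sum_i\zeta_i\mathbf 1\{|\zeta_i|\le\sqrt n\}-n\mathbb E\zeta_1\Big|\le C\ell\sqrt n.$$

This follows from Bernstein's inequality, since truncation changes the mean of the sum by at most $\sqrt n\,\mathbb E\zeta_1^2$.

**(F4)** A polynomial $Q$ of degree two in independent random signs satisfies $\|Q\|_{L_r}\le(r-1)\|Q\|_{L_2}$ for $r\ge2$ (O'Donnell, 2014, Chapter 9). Hence $\mathbb E\exp(|Q|/(Cv))\le2$ whenever $\|Q\|_{L_2}\le v$.

### A.1. Lemmas for the Lower Bounds

The first lemma combines the arguments of Assouad and Fano (see Yu, 1997).

**LEMMA A1.** *Let $B_1,\dots,B_m$ be disjoint subsets of $\{2,\dots,p\}$, and let $0<\gamma\le m^{-1/2}$. Consider a prior on laws in model (1) under which*

$$\beta=e_1+\gamma\sum_{t\le m}\tau_te_{j_t},$$

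*where $j_t\in B_t$ and $\tau$ is uniform on $\{0,1\}^m$. Suppose that, for each $t$, every predictor of $\tau_t$ based on $G:=\operatorname{Gram}(X,Y)$ and $\tau_{-t}:=(\tau_u)_{u\ne t}$ errs with probability at least $1/50$. Then any second-moment estimators $\hat\phi_1,\dots,\hat\phi_M$ with $\log M\le m/100$ satisfy*

$$\mathbb P\Big(\min_lL(\hat\phi_l)\ge c\gamma\sqrt m\Big)\ge c$$

*under the joint law of the prior and the data.*

**Proof.** Let $\mathsf H$ denote entropy and $\eta$ the binary entropy function, both in nats. Since $\eta(x)\ge\min\{x,1-x\}$, we have $\mathsf H(\tau_t\mid G,\tau_{-t})\ge1/50$. The chain rule gives $\mathsf H(\tau\mid G)\ge m/50$. If $l^\star$ is the first index minimizing the loss, then $\mathsf H(\tau\mid G,l^\star)\ge m/100$.

Set $\hat\tau_t=1$ if some coordinate of $\hat\phi_{l^\star}$ in $B_t$ exceeds $\gamma/3$ in absolute value, and $\hat\tau_t=0$ otherwise. Let $\Delta$ count the indices with $\hat\tau_t\ne\tau_t$. Fano's inequality for each coordinate and the concavity of $\eta$ give $\eta(\mathbb E\Delta/m)\ge1/100$. Hence $\mathbb E\Delta\ge cm$. As $\Delta\le m$, it follows that $\mathbb P(\Delta\ge cm/2)\ge c/2$.

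Finally, $\phi^\star$ vanishes on $B_t$ if $\tau_t=0$, and $\phi^\star_{j_t}\ge\gamma/\sqrt2$ if $\tau_t=1$. Therefore $L(\hat\phi_{l^\star})^2\ge\Delta\gamma^2/9$. □

**LEMMA A2.** *Let $Z$ be a fixed $n\times d$ matrix of rank $d$, and let $\Pi_Z$ project onto its column space. Let $E\subset\mathbb R^n$ be a subspace of dimension $d'$, with $d+d'\le n/2$. If $0\le a\le1/2$, $\zeta_0\sim\mathcal N(0,I-a\Pi_E)$ and $\zeta_1\sim\mathcal N(0,I)$, then*

$$\mathrm{TV}\big(\operatorname{Gram}(Z,\zeta_0),\operatorname{Gram}(Z,\zeta_1)\big)\le a\sqrt d\,\|\Pi_E\Pi_Z\|^2+C\frac{ad'+\sqrt{d'}}{\sqrt n}.$$

**Proof.** Let $F$ be the sum of $E$ and the column space of $Z$. Let $F'$ be the orthogonal complement of that column space in $F$, so that $\dim F'\le d'$. The matrix $\operatorname{Gram}(Z,\zeta)$ is a function of

$$\big(\Pi_Z\zeta,\ \|\Pi_{F'}\zeta\|^2+\|\Pi_{F^\perp}\zeta\|^2\big).$$

Under both laws, $\|\Pi_{F^\perp}\zeta\|^2$ is independent of $\Pi_F\zeta$ and has the same chi-square distribution, with at least $n/2$ degrees of freedom. Also under both laws, $\|\Pi_{F'}\zeta\|^2$ has variance at most $2d'$ and mean within $ad'$ of $\dim F'$. Apply (F2) conditionally on $\Pi_F\zeta$. It shows that replacing $\|\Pi_{F'}\zeta\|^2$ by the constant $\dim F'$ changes either law by at most $C(ad'+\sqrt{d'})/\sqrt n$ in total variation.

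After this replacement, the two laws differ only through $\Pi_Z\zeta$. In an orthonormal basis of the column space of $Z$, its covariance is $I_d-aA$ or $I_d$, where $A\succeq0$ and $\|A\|=\|\Pi_E\Pi_Z\|^2\le1$. The Kullback–Leibler divergence of the first law from the second is at most $a^2\operatorname{tr}(A^2)/2\le a^2d\|A\|^2/2$. Pinsker's inequality completes the proof. □

### A.2. Statement and Proof of Proposition A1

We first define the prior. Its parameters are an integer $m\ge1$ and numbers $\alpha,\theta>0$. Put $N=\lfloor(p-1)/m\rfloor$, and fix disjoint blocks $B_1,\dots,B_m\subset\{2,\dots,p\}$ of size $N$. Define

$$\mu_0:=n\Big[1-\Big(1-\frac1{nN}\Big)^{mN}\Big]\le m,\qquad\nu:=n-\lfloor\mu_0\rfloor.$$

Draw $\tau$ uniformly from $\{0,1\}^m$ and each $j_t$ uniformly from $B_t$, independently. Let $R=\{j_t:\tau_t=1\}$. Given $R$, generate i.i.d. rows by

$$X_{ij}=g_{ij}+w_{ij},\qquad Y_i=g_{i1}+\xi_i+\theta\sum_j\varepsilon_{ij}w_{ij}.\tag{A.1}$$

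All variables on the right-hand sides are independent. The $g_{ij}$ and $\xi_i$ are standard Gaussian, and the others are as follows.

- For $j\in R$, $w_{ij}\sim\mathcal N(0,\alpha)$ and $\varepsilon_{ij}=1$.
- For $j\in(\bigcup_tB_t)\setminus R$, $\varepsilon_{ij}$ is a random sign. With probability $1/(nN)$, $w_{ij}$ is a *spike*, distributed as $\pm(\alpha\chi^2_\nu)^{1/2}$ with a random sign. Otherwise $w_{ij}=0$.
- For all other $j$, $w_{ij}=0$ and $\varepsilon_{ij}=1$.

Given $R$, the covariates are independent and symmetric, and $\mathbb E(Y_1\mid X_1)=X_1^\top\beta$, where

$$\beta=e_1+\gamma\sum_{j\in R}e_j,\qquad\gamma=\frac{\theta\alpha}{1+\alpha}.$$

**PROPOSITION A1.** *There is an absolute constant $c_0>0$ such that, if $n$ is large and*

$$m\le n^{2/3},\qquad\alpha\le c_0m^{-1/4},\qquad\theta^2m\le c_0,\qquad m/N\le c_0,\tag{A.2}$$

*then this prior satisfies the assumptions of Lemma A1.*

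**Proof.** We take $c_0\le1/12$, so that $m\gamma^2\le1$. Fix a block $B_t$.

*Step 1: Conditioning on the other blocks.* Let $\mathcal C$ consist of $(\tau_u,j_u)_{u\ne t}$ and of the positions, values and signs $\varepsilon_{ij}$ of all spikes outside $B_t$. Let $E$ be spanned by the vectors $e_i$ for which row $i$ contains such a spike, and put $d'=\dim E$. Call $\mathcal C$ *regular* if:

- there are at most $10m$ such spikes, and each has square at most $2\alpha n$;
- no column contains two of them, and no row contains four;
- $|\nu-(n-d')|\le40\sqrt m$.

The expected number of spikes is at most $m$, so the first condition fails with probability at most $1/10+o(1)$. The second fails with probability at most $m/N+n(m/n)^4\le c_0+n^{-1/3}$.

For the third, note that the number of columns outside $B_t$ that can carry spikes lies between $mN-N-m$ and $mN$. Given $R$, the variable $d'$ is therefore binomial, with variance at most $m$ and mean within $(N+m)/N\le2$ of $\mu_0$. Thus $\mathbb E|\nu-(n-d')|\le4\sqrt m$, and the third condition fails with probability at most $1/10$. In total, $\mathcal C$ is regular with probability at least $1/2$.

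Next, consider two events in block $B_t$:

- $\mathcal E_1$: $\tau_t=1$ and the block contains no spike;
- $\mathcal E_0$: $\tau_t=0$ and the block contains exactly one spike, for which $\varepsilon_{ij}=1$.

Both are independent of $\mathcal C$. Since $(1-1/(nN))^{nN-1}\ge1/\mathrm e$, each has probability at least $1/(4\mathrm e)$. On either event, exactly one column $j\in B_t$ has $w_j\ne0$, and $j$ is uniform on $B_t$.

We claim that, given a regular $\mathcal C$ and given $j$, the laws of $\operatorname{Gram}(X,Y)$ under $\mathcal E_0$ and $\mathcal E_1$ are within $1/2$ in total variation. Every predictor of $\tau_t$ then errs with probability at least $\frac12\cdot\frac1{4\mathrm e}\cdot\frac12>\frac1{50}$, as required. The remaining steps prove the claim.

*Step 2: Removing the response.* Call a column $k$ active if $w_k\ne0$. There are $d\le11m$ active columns besides $j$. Each active column contributes $\theta\varepsilon_kw_k$ to $Y$, for a sign $\varepsilon_k$ fixed by the conditioning. As $\theta^2(d+1)\le1$, we may represent

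$$\xi=\theta\sum_{k\text{ active}}\varepsilon_kg_k'+\big(1-\theta^2(d+1)\big)^{1/2}\xi',$$

with new independent standard Gaussian vectors $g_k'$ and $\xi'$. Put

$$z_k=w_k+\frac{g_k+g_k'}2,\qquad z_k'=\frac{g_k-g_k'}2.$$

Then $x_k=z_k+z_k'$ for active $k$, and

$$Y=g_1+\theta\sum_{k\text{ active}}\varepsilon_k(z_k-z_k')+\big(1-\theta^2(d+1)\big)^{1/2}\xi'.$$

Let $Z$ collect the $d$ columns $z_k$ with $k\ne j$. We have written $(X,Y)=(Z,z_j,\Gamma)A$, where $\Gamma$ is a standard Gaussian matrix independent of $(Z,z_j)$, and $A$ is the same fixed matrix under both events. By rotational invariance of $\Gamma$, the conditional law of $\operatorname{Gram}(Z,z_j,\Gamma)$ given $(Z,z_j)$ depends only on $\operatorname{Gram}(Z,z_j)$. It therefore suffices to compare the two laws of $\operatorname{Gram}(Z,z_j)$. Under both events, $Z$ has the same law and is independent of $z_j$.

*Step 3: Replacing the spike by a Gaussian vector.* Under $\mathcal E_1$, we have $z_j\sim\mathcal N(0,(\frac12+\alpha)I)$. Under $\mathcal E_0$,

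$$z_j=\pm(\alpha\chi^2_\nu)^{1/2}e_i+g/\sqrt2,$$

where $i$ is uniform and $g$ is standard Gaussian. Conditioning on $e_i\in E^\perp$ costs $d'/n$ in total variation.

Apply to all columns an independent Haar orthogonal transformation of $E^\perp$, extended by the identity on $E$. This preserves the Gram matrix. Conditionally on the transformation, it also preserves the law of $(Z,g)$, because the spikes in $Z$ lie in $E$. We may thus replace $\pm e_i$ by an independent uniform unit vector in $E^\perp$.

By (F2) and regularity, replacing $\chi^2_\nu$ by $\chi^2_{n-d'}$ costs at most $C\sqrt{m/n}$. After these changes,

$$z_j\sim\mathcal N\Big(0,\tfrac12I+\alpha\Pi_{E^\perp}\Big)=\mathcal N\Big(0,(\tfrac12+\alpha)(I-a\Pi_E)\Big),\qquad a=\frac{\alpha}{1/2+\alpha}\le2\alpha.$$

*Step 4: The angle between $Z$ and $E$.* If $d=0$, the bound of this step is trivial. Otherwise, write $Z=W+\Gamma'\Lambda$. Here $W$ contains the spikes, $\Gamma'$ is standard Gaussian, and $\Lambda$ is diagonal with entries in $[2^{-1/2},1]$.

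By regularity, $WW^\top$ is diagonal and $\|W\|^2\le6\alpha n$. Hence (F1) gives $\mathbb E\|\Pi_EZ\|^2\le C(\alpha n+m)$. Since $\Pi_{E^\perp}Z=\Pi_{E^\perp}\Gamma'\Lambda$, (F1) also shows that the smallest singular value of $Z$ is at least $\sqrt n/2$, except with probability $2\exp(-cn)$. Therefore

$$\mathbb E\|\Pi_E\Pi_Z\|^2\le C(\alpha+m/n).$$

*Step 5: Conclusion.* Rescale $z_j$ and apply Lemma A2 conditionally on $Z$. Together with Steps 3 and 4, this bounds the total variation distance by

$$C\Big(\alpha^2\sqrt m+\frac{\alpha m^{3/2}}n+\frac{\alpha m}{\sqrt n}+\sqrt{\frac mn}\Big)\le C\big(c_0+n^{-1/6}\big),$$

where we used (A.2). This is at most $1/2$ for small $c_0$ and large $n$. □

### A.3. Proofs of Theorems 1 and 2

We first bound the moments in (A.1), given $R$ and under (A.2). All covariate variances lie in $[1,2]$. For $j\notin R$,

$$\mathbb E|w_{1j}|^q\le\frac{C(\alpha n)^{q/2}}{nN}.\tag{A.3}$$

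The error is $U_1=U'+U''$, where $U'$ is centered Gaussian with variance at most $2$, and $U''=\theta\sum_{j\notin R}\varepsilon_{1j}w_{1j}$. The number of spikes in a row is binomial with mean at most $m/n\le1$, so its $q$th moment is at most $Cm/n$. Conditioning on this number and using Minkowski's inequality,

$$\mathbb E|U''|^q\le C(\theta^2\alpha n)^{q/2}\,m/n.\tag{A.4}$$

A standard Gaussian variable has $L_q$ norm at most $\sqrt q$, and $\sqrt{2q}+1\le K$. Hence Conditions 1 and 3 of Definition 2 hold when the bounds in (A.3) and (A.4), respectively, are at most one. Condition 2 holds when $m\le s-1$.

**Proof of Theorem 1.** Take $m=s-1\ge s/2$.

Suppose first that $\alpha_nh^2\le1$. Use independent standard Gaussian covariates and errors, with $B_t=\{t+1\}$ and $\gamma=n^{-1/2}$. Changing one coordinate of $\tau$ gives Kullback–Leibler divergence $1/2$ between the laws of the whole sample. By Pinsker's inequality, every predictor of $\tau_t$ errs with probability at least $1/4$. Lemma A1 gives the lower bound $c\sqrt{s/n}=cr_n$.

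Suppose now that $\alpha_nh^2>1$, so that (4) holds. For a small constant $\kappa$, use (A.1) with

$$\alpha=\kappa\alpha_n,\qquad\theta^2=\frac{\kappa h^2}{\alpha_nn}.$$

We have $m\le n^{2/3}$ and $N\ge p/(2s)$, so $m/N\le2n^{2-q/2}\to0$. Moreover, $\alpha\le\kappa m^{-1/4}$ and $\theta^2m\le\kappa h^4s/n\le\kappa$. Thus (A.2) holds.

The bound in (A.3) is at most $C\kappa^{q/2}p/(sN)\le C\kappa^{q/2}$. Since $\theta^2\alpha n=\kappa^2h^2$, the bound in (A.4) is at most $C\kappa^q$. The prior is therefore supported on $\mathcal P_q$ for small $\kappa$. Finally,

$$m\gamma^2\ge\frac{m\theta^2\alpha^2}4\ge\frac{\kappa^3}8\cdot\frac{s\alpha_nh^2}n=\frac{\kappa^3}8r_n^2.$$

Proposition A1 and Lemma A1 bound the prior average of the probability in the theorem from below, and hence also its supremum. □

**Proof of Theorem 2.** Take $m=1$, $N=p-1$ and $\alpha=\theta^2=\kappa$, with $\kappa$ small. Then (A.2) holds, and the bound in (A.3) is at most $C\kappa^{q/2}$ because $p\ge n^{q/2-1}$.

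The independent signs $\varepsilon_{1k}$ remove all cross terms in the following calculations. We have $\sum_{k\notin R}\mathbb Ew_{1k}^2\le\alpha$, and so $\mathbb EU_1^2\le3\le K^2$. For $k\notin R$, we also have $\mathbb Ew_{1k}^4\le3\alpha^2n/N\le3$. Consequently, for every $j$,

$$\mathbb E(X_{1j}^2U_1^2)=\mathbb E(X_{1j}^2U'^2)+\theta^2\sum_{k\notin R}\mathbb E(X_{1j}^2w_{1k}^2)\le4K^2+\theta^2(2\alpha+3)\le K^4.$$

The prior is thus supported on $\mathcal Q_q$, and $\gamma$ is a positive constant. Apply Proposition A1 and Lemma A1 with $M=1$. □

### A.4. Proof of Theorem 3

#### A.4.1. Lemmas

**LEMMA A3.** *Let $q>12$, and let $V$ have $n$ rows and at most $n\ell^3$ columns. Assume that its entries are independent and symmetric, are identically distributed within each column, and satisfy $\mathbb E|V_{ij}|^q\le K^q$. Put $\sigma_j^2=\mathbb EV_{1j}^2$. Then, w.h.p., for all $i$ and all distinct $j,k,l$,*

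$$|V_{ij}|\le n^{1/6},\qquad|V_{ij}V_{ik}|\le n^{1/4},$$

*and each of the four sums*

$$\sum_i(V_{ij}^2-\sigma_j^2),\qquad\sum_iV_{ij}V_{ik},\qquad\sum_i(V_{ij}^2V_{ik}^2-\sigma_j^2\sigma_k^2),\qquad\sum_iV_{ik}^2V_{ij}V_{il}$$

*is at most $C\ell\sqrt n$ in absolute value.*

**Proof.** By Markov's inequality, the first two bounds fail with probability at most $C(n^{2-q/6}\ell^3+n^{3-q/4}\ell^6)=o(1)$. When they hold, every monomial in the four sums is at most $\sqrt n$ in absolute value. Each monomial has bounded second moment. Apply (F3) and a union bound. □

For the next lemma, define

$$F_{jk}:=\frac1n\sum_{i\ne i'}X_{ij}X_{ik}X_{i'j}X_{i'k},\qquad\text{so that}\qquad n\hat\Sigma_{jk}^2=F_{jk}+\frac1n\sum_iX_{ij}^2X_{ik}^2.\tag{A.5}$$

For a set $T'$ of columns and $k\notin T'$, put

$$v(k,T')^2:=\frac1{n^2}\sum_{i\ne i'}X_{ik}^2X_{i'k}^2\Big(\sum_{j\in T'}X_{ij}X_{i'j}\Big)^2.$$

**LEMMA A4.** *Let $X$ have independent symmetric entries, with $p\le n^D$. Let $\sim$ be a symmetric relation on the columns that is determined by $(|X_{ij}|)_{i,j}$, and let $\lambda>0$ be deterministic. For a set $T$ of columns, put $T_k=\{j\in T:j<k,\ j\sim k\}$. Then, w.h.p., every $T$ with $\max_{k\in T}v(k,T_k)^2\le\lambda^2|T|$ satisfies*

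$$\Big|\sum_{j\ne k\in T,\ j\sim k}F_{jk}\Big|\le C\lambda\ell|T|^{3/2}.$$

**Proof.** Condition on the absolute values, so that the signs are independent and uniform. Fix $T$ of size $m$ and reveal its columns in increasing order. Given the earlier columns, $Q_k:=\sum_{j\in T_k}F_{jk}$ is a centered polynomial of degree two in the signs of column $k$. Its variance is $2v(k,T_k)^2$, which is determined by the earlier columns. Repeated use of (F4) gives

$$\mathbb E\exp\Big(\frac1{C\lambda\sqrt m}\sum_{k\in T}|Q_k|\,\mathbf 1\{v(k,T_k)^2\le\lambda^2m\}\Big)\le2^m.$$

For a large enough $C'$, the sum therefore exceeds $C'\lambda\ell m^{3/2}$ with probability at most $(np)^{-m}$. Take a union bound over the at most $p^m$ sets $T$ and over $m\ge1$. □

#### A.4.2. Proof of the theorem

Let $S^\star$ be the support of $\beta$. Hoeffding's inequality, conditionally on the absolute values of the entries, shows that w.h.p.

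$$\Big|\sum_{i\in I}X_{ij}X_{ik}\Big|\le C\Big(\ell\sum_{i\in I}X_{ij}^2X_{ik}^2\Big)^{1/2}\tag{A.6}$$

for all $j\ne k$ and all sets $I$ of at least $n-1$ rows. The inequalities of Khintchine and Minkowski give $\mathbb E|Y_1|^q\le C$.

*Step 1: The true support is admissible w.h.p.* Apply Lemma A3 to the columns in $S^\star$. For $j\in S^\star$, it gives $\hat\Sigma_{jj}=\mathbb EX_{1j}^2+o(1)$. By (A.6), for every $k\ne j$,

$$|\hat\Sigma_{jk}|\le C\sqrt\ell\,n^{-1/3}\hat\Sigma_{kk}^{1/2}.$$

This proves (a). For distinct $j,k\in S^\star$, (A.6) and Lemma A3 give $n\hat\Sigma_{jk}^2\le C\ell$, which proves (b).

Let $T\subset S^\star$ have size $m\le\sqrt n$, and let all pairs of columns be related. Adding the terms $i=i'$ to the definition of $v$ gives

$$v(k,T_k)^2\le\sum_{j,l\in T_k}\Big(\frac1n\sum_iX_{ik}^2X_{ij}X_{il}\Big)^2\le Cm+\frac{Cm^2\ell^2}n\le Cm.$$

By (A.5) and Lemma A3, $H_{jk}=F_{jk}+O(\ell/\sqrt n)$. Lemma A4 then gives $|\sum_{j\ne k\in T}H_{jk}|\le C\ell m^{3/2}$, which proves (c).

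*Step 2: Reduction to large entries.* When $S^\star$ is admissible, the choice of $\hat S$ implies $\sum_{S^\star\setminus\hat S}\tilde\beta_j^2\le\sum_{\hat S\setminus S^\star}\tilde\beta_j^2$. Hence

$$\|\hat\beta-\beta\|^2\le2\sum_{j\in S^\star}(\tilde\beta_j-\beta_j)^2+3\sum_{j\in\hat S\setminus S^\star}\tilde\beta_j^2.$$

The variable $X_{1j}(Y_1-\beta_jX_{1j})$ is centered and has bounded variance. Since $\hat\Sigma_{jj}\ge1/2$ on $S^\star$, the first sum is $O_p(s/n)$.

In the rest of this proof, call $X_{ij}$ a *spike* if $|X_{ij}|>n^{5/12}$. Since $q>12$, w.h.p. $\max_i|Y_i|\le n^{1/12}$. On this event, $|X_{ij}Y_i|>\sqrt n$ is possible only at a spike. For $j\notin S^\star$, we have $\mathbb E(X_{1j}Y_1)=0$. So (F3) gives, w.h.p. for all such $j$,

$$|x_j^\top Y|\le C\ell\sqrt n+\sum_{i:\,X_{ij}\text{ is a spike}}|X_{ij}Y_i|.$$

Also, $\|\hat\phi-\phi^\star\|\le2\|\hat\beta-\beta\|$. It therefore remains to prove

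$$\Omega:=\frac1n\sum_{j\in\hat S}\Big(\sum_{i:\,X_{ij}\text{ is a spike}}|X_{ij}Y_i|\Big)^2=O_p(\ell^2nr_n^2).\tag{A.7}$$

Let $\pi_j=\mathbb P(|X_{1j}|>n^{5/12})$ and $\mu=\sum_j\pi_j$. We distinguish two cases according to $\mu$.

*Step 3: Frequent spikes are removed by (a).* Suppose that $\mu\ge\ell^2$. Call column $k$ a *witness* for row $i$ if $X_{ik}$ is a spike, its other entries are at most $n^{1/6}$ in absolute value, and their squares sum to at most $4K^2n$. For fixed $i$, these events are independent over $k$ and have probabilities at least $\pi_k/2$. By Chernoff's bound, w.h.p. every row has at least two witnesses.

Let column $j$ have a spike in row $i$ and satisfy $\hat\Sigma_{jj}\le\ell$. Choose a witness $k\ne j$ for row $i$. By (A.6) with row $i$ omitted,

$$|x_j^\top x_k|\ge n^{5/12}|X_{ik}|-C\ell n^{2/3}\ge\tfrac12n^{5/12}|X_{ik}|.$$

Moreover, $\|x_k\|\le Cn^{1/12}|X_{ik}|$. Thus $|\hat\Sigma_{jk}|\ge cn^{-1/6}\hat\Sigma_{kk}^{1/2}$, which violates (a). No column of $\hat S$ contains a spike, and $\Omega=0$ w.h.p.

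*Step 4: The structure of rare spikes.* From now on, suppose that $\mu<\ell^2$. By Markov's inequality, w.h.p. there are at most $n\ell^3$ spikes. The probability that some column contains two is at most $n^2\sum_j\pi_j^2\le C\ell^2n^{2-5q/12}=o(1)$.

Condition on the positions and absolute values of the spikes, and assume that both properties hold. For a column $j$ with a spike, let $i(j)$ be its row and put $a_j=X_{i(j)j}^2/n$. Let $J$ be the set of such columns with $a_j\le\ell$. By (a), every column of $\hat S$ with a spike belongs to $J$.

The entries that are not spikes are conditionally independent. In column $j$, they have the law of $X_{1j}$ given $|X_{1j}|\le n^{5/12}$. This law is symmetric and has $L_q$ norm at most $K$. Denote its variance by $\sigma_j^2$. Form a matrix $V$ from the columns in $J$ by replacing each spike with an independent draw from this law. Lemma A3 applies to $V$, and we work on its event.

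If distinct $j,k\in J$ have $i(j)=i(k)$, then $|x_j^\top x_k|\ge n^{5/6}-C\ell\sqrt n$, which violates (b). So the map $j\mapsto i(j)$ is injective on $\hat S\cap J$.

For $j,k\in J$ with $i(j)\ne i(k)$, define

$$W_{jk}:=a_jV_{i(j)k}^2+a_kV_{i(k)j}^2.$$

Lemma A3 gives

$$\hat\Sigma_{jj}=\sigma_j^2+a_j+O\Big(\frac\ell{\sqrt n}\Big),\qquad\frac1n\sum_iX_{ij}^2X_{ik}^2=\sigma_j^2\sigma_k^2+W_{jk}+O\Big(\frac\ell{\sqrt n}\Big).\tag{A.8}$$

Declare $j\sim k$ for such a pair if $W_{jk}\le\ell^2$, and leave all other pairs unrelated. This relation is determined by the absolute values of the entries of $X$.

*Step 5: Two uniform bounds.* We show that, w.h.p., every $T\subset J$ of size $m\le\sqrt n$ on which $i(\cdot)$ is injective satisfies

$$\sum_{j\ne k\in T}\min\{W_{jk},\ell^2\}\le\sum_{j\ne k\in T}(a_j\sigma_k^2+a_k\sigma_j^2)+C\ell^3m^{3/2},\tag{A.9}$$

$$\Big|\sum_{j\ne k\in T,\ j\sim k}F_{jk}\Big|\le C\ell^3m^{3/2}.\tag{A.10}$$

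For a fixed $T$, different unordered pairs $\{j,k\}$ use different entries of $V$ in $W_{jk}$. These variables are therefore independent, with means $a_j\sigma_k^2+a_k\sigma_j^2$. By Hoeffding's inequality, (A.9) fails with probability at most $\exp(-m\ell^2)$. A union bound proves (A.9).

For (A.10), fix $k\in T$. Let $A$ be the matrix with entries $A_{ij}=X_{ik}X_{ij}/\sqrt n$, for $i\le n$ and $j\in T_k$. Then $v(k,T_k)^2$ is the sum of the squared off-diagonal entries of $AA^\top$. Let $u^\top$ be row $i(k)$ of $A$, and let $A'$ be $A$ with this row deleted. It follows that

$$v(k,T_k)^2\le m\|A'\|^4+2\|A'\|^2\|u\|^2.$$

Since $j\sim k$ for all $j\in T_k$, we have $\|u\|^2\le m\ell^2$.

Write $A'=A''+A'''$, where $A''_{ij}=V_{ik}V_{ij}/\sqrt n$ for $i\ne i(k)$. Restoring row $i(k)$ to $A''$ can only increase its norm. Lemma A3 and Gershgorin's theorem therefore give

$$\|A''\|^2\le C+Cm\ell/\sqrt n\le C\ell.$$

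Column $j$ of $A'''$ can be nonzero only in row $i(j)$, where its absolute value is at most $W_{jk}^{1/2}+n^{-1/4}\le2\ell$. These rows are distinct, so $\|A'''\|\le2\ell$. We conclude that $v(k,T_k)^2\le C\ell^4m$. Lemma A4 with $\lambda=C\ell^2$ proves (A.10).

*Step 6: The orthogonality test limits the spikes.* For distinct $j,k\in\hat S\cap J$,

$$n\hat\Sigma_{jk}^2\le F_{jk}\mathbf 1\{j\sim k\}+\sigma_j^2\sigma_k^2+\min\{W_{jk},\ell^2\}+C\ell/\sqrt n.$$

If $j\sim k$, this follows from (A.5) and (A.8). Otherwise the minimum equals $\ell^2$, and it follows from (b). By (A.8), we also have

$$\hat\Sigma_{jj}\hat\Sigma_{kk}=(\sigma_j^2+a_j)(\sigma_k^2+a_k)+O(\ell^2/\sqrt n).$$

Let $T\subset\hat S\cap J$ have size $m\le\sqrt n$. Subtract the last display from the previous one, sum over $T$, and use (A.9) and (A.10). This gives

$$\sum_{j\ne k\in T}H_{jk}\le-\sum_{j\ne k\in T}a_ja_k+C\ell^3m^{3/2}.$$

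Condition (c) and the bound $\sum_{j\in T}a_j^2\le m\ell^2$ now imply $\sum_{j\in T}a_j\le C\ell^2m^{3/4}$. Apply this to the largest entries of the vector $a=(a_j)_{j\in\hat S\cap J}$. For every $m$, its $m$th largest entry satisfies

$$a_{(m)}\le C\ell^2\max\{m^{-1/4},n^{-1/8}\}.\tag{A.11}$$

*Step 7: Conclusion.* Put $t=q/(q-2)$. The rows $i(j)$ are distinct, so Hölder's and Markov's inequalities give

$$\Omega=\sum_{j\in\hat S\cap J}a_jY_{i(j)}^2\le\|a\|_t\Big(\sum_i|Y_i|^q\Big)^{2/q}=O_p(n^{2/q})\,\|a\|_t.$$

As $t<4$, (A.11) gives $\|a\|_t\le C\ell^2s^{1-2/q}(s^{-1/4}+n^{-1/8})$. If $s\le\sqrt n$, then $n^{-1/8}\le s^{-1/4}$. If $s>\sqrt n$, then $n^{-1/8}h^2\le1$. In both cases,

$$\Omega=O_p\big(\ell^2s\max\{1,s^{-1/4}h^2\}\big).$$

On the other hand,

$$\|a\|_t\le s^{1-4/q}\|a\|_{q/2}\le\frac{s^{1-4/q}}n\Big(\sum_{i,j}|X_{ij}|^q\Big)^{2/q},$$

which gives $\Omega=O_p\big(sh^2n^{-1}(np/s)^{2/q}\big)$. The smaller of the two bounds is $O_p(\ell^2s\max\{1,\alpha_nh^2\})$. This is (A.7). □

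### A.5. Proof of Proposition 2

Take $\beta=e_1$ and

$$X_{ij}=g_{ij}+\sqrt n\,\varepsilon'_{ij}\delta_{ij},\qquad U_i=\xi_i+\kappa h\sum_j\varepsilon_{ij}\delta_{ij}.$$

Here $g_{ij},\xi_i$ are standard Gaussian, $\varepsilon_{ij},\varepsilon'_{ij}$ are random signs, $\delta_{i1}=0$, and $\delta_{ij}$ is Bernoulli with mean $s/(2np)$ for $j\ge2$. All these variables are independent. The calculations in (A.3) and (A.4) show that this law belongs to $\mathcal P_q$ for a small constant $\kappa$.

Call an entry with $\delta_{ij}=1$ a spike. W.h.p., there are between $s/4$ and $s-1$ spikes. Since $s^2/p\to0$, they lie in distinct columns w.h.p. Since $s\le n^{1-\epsilon}$, w.h.p. each row contains at most $C$ of them. The expected number of spikes that share a row is at most $s^2/n=o(s)$. So, w.h.p., the set $B$ of columns whose spike is alone in its row has at least $s/8$ elements.

Also w.h.p., $\max_i|\xi_i|\le2\sqrt\ell=o(h)$ and $\|U\|^2\le Cn$. As $U$ is independent of the $g_{ij}$, w.h.p. $\max_j|g_j^\top U|\le C\sqrt{n\ell}$. Consequently,

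$$|x_1^\top U|\le C\sqrt{n\ell},\qquad\max_j|x_j^\top U|\le Ch\sqrt n,\qquad\min_{j\in B}|x_j^\top U|\ge ch\sqrt n.$$

Since $s\log p=o(n)$, (F1) and a union bound give, w.h.p.,

$$cn\|v\|^2\le\|Xv\|^2\le Cn\|v\|^2\qquad\text{whenever }\|v\|_0\le s+1.$$

For the lower bound, use only the rows without spikes. For the upper bound, note that the matrix of spikes has squared norm at most $Cn$.

Define

$$f(v):=\|U\|^2-\|U-Xv\|^2=2U^\top Xv-\|Xv\|^2.$$

Take $v_j=c'hn^{-1/2}\operatorname{sign}(x_j^\top U)$ on $B$ and $v_j=0$ elsewhere, with $c'$ small. Then $f(v)\ge csh^2$, and $e_1+v$ has at most $s$ nonzero entries.

Let $\phi$ be a unit-norm solution of (2) with $k=s$, and let $\check\beta$ be its least squares multiple. The residual sum of squares of the best multiple of a vector equals $\|Y\|^2$ minus $n$ times its quotient in (2). Hence $\check\beta$ minimizes the residual sum of squares over $s$-sparse vectors. Put $\check v=\check\beta-e_1$, and let $\check v_{-1}$ denote $\check v$ without its first coordinate. Then $f(\check v)\ge csh^2$, and so

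$$csh^2+cn\|\check v\|^2\le2U^\top X\check v\le C\sqrt{n\ell}\,|\check v_1|+Ch\sqrt{ns}\,\|\check v_{-1}\|.$$

This first gives $\|\check v\|\le Ch\sqrt{s/n}=o(1)$. The term containing $\check v_1$ is then $o(sh^2)$, so $\|\check v_{-1}\|\ge ch\sqrt{s/n}$. Therefore

$$L(\phi)\ge\frac{\|\check v_{-1}\|}{\|\check\beta\|}\ge c\Big(\frac sn\Big)^{1/2-1/q}.\qquad\square$$

## NOTATIONAL GLOSSARY

**GEP:** generalized eigenvalue problem.

**$X_i$, $x_j$, $X_{ij}$:** row $i$, column $j$ and entry $(i,j)$ of $X$.

**$\Sigma_X$, $\hat\Sigma$, $\hat\Sigma_{XY}$:** the moments $\mathbb E(X_1X_1^\top)$, $X^\top X/n$ and $X^\top Y/n$.

**$\phi^\star$, $L(v)$:** the direction $\beta/\|\beta\|_2$ and the distance from $v$ to $\{\pm\phi^\star\}$.

**$\operatorname{Gram}(\cdot)$:** the matrix of inner products of the columns of its arguments.

**$\mathcal P_q$, $\mathcal Q_q$:** the classes of laws in Definition 2.

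**$r_n$, $h$, $\alpha_n$:** the rate and its components, defined in (3).

**$H_{jk}$:** the statistic $n\hat\Sigma_{jk}^2-\hat\Sigma_{jj}\hat\Sigma_{kk}$.

**$\ell$:** $\log n$.
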